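\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Lat}{\mathcal{L}}
\newcommand{\tp}{^{\intercal}}

\begin{document}

\title{\bf Quadratic Integer Minimization\\ by a Single Graver Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lee, Onn, Romanchuk and Weismantel proved that a quadratic integer
program is solvable in polynomial time if the Graver basis of its
constraint matrix is given and its objective lies in the dual quadratic
Graver cone. We give a short elementary proof. It uses no integer
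Carath\'eodory theorem, no polyhedral theory and no feasibility phase:
one greedy descent on one function, started at any integer solution of
the equations, decides feasibility and finds the optimum.

We also obtain their theorem on forms of higher degree, under a weaker
hypothesis that involves only the Hessian.
\end{abstract}

\section{Introduction}

The problem studied in this article is
\begin{equation}\label{IP}
\min\{f(x)\ :\ x\in S\},\qquad
S:=\{x\in\Z^n\ :\ Ax=b,\ l\le x\le u\},
\end{equation}
where $A\in\Z^{m\times n}$, $b\in\Z^m$, the entries of $l$ and $u$ are
integers or $\pm\infty$, and $f$ is a polynomial with integer
coefficients. The dimension is variable, numbers are written in binary,
and the input includes a list of the elements of the Graver basis
$\G(A)$. To \emph{solve} the problem is to report that $S$ is empty,
report that $S$ is infinite, or return a minimizer.

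Graver \cite{Gra} showed that $\G(A)$ certifies optimality for linear
$f$, and Murota, Saito and Weismantel \cite{MSW} extended this to
separable convex $f$. For such functions, Hemmecke, Onn and Weismantel
\cite{HOW} proved that polynomially many greedy steps along $\G(A)$ reach
the optimum. Lee, Onn, Romanchuk and Weismantel then introduced the dual
quadratic Graver cone $\Q^*(A)$, whose definition is recalled in
Section~2, and proved the following \cite[Theorem 1.2]{LORW}.

\begin{theorem}\label{Quadratic}
Given $\G(A)$, problem \eqref{IP} can be solved in polynomial time for
every $f(x)=x\tp Vx+w\tp x+a$ with $V,w,a$ integer and $V\in\Q^*(A)$.
\end{theorem}

Their proof tests finiteness by an argument about recession directions
of polyhedra, reaches a feasible point through up to $n$ auxiliary
integer programs, and then descends greedily. The auxiliary programs can
be replaced by one separable convex program, as in
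\cite[Lemma 3.10]{Onn} and \cite[Lemma 13]{EHKKLO}; see also \cite{Hem}.
Either way there are two phases, and the analysis of both rests on the
integer Carath\'eodory theorem \cite{CFS,Seb}.

In Section~3 we prove Theorem~\ref{Quadratic} without these ingredients,
by three observations.
\begin{enumerate}
\item The integer Carath\'eodory theorem is unnecessary. Once equal
summands are collected, a sum of Graver elements has at most $|\G(A)|$
terms, and this number is at most the length of the input.
\item The feasibility phase is unnecessary. The inequality that drives
the descent is linear in the objective, and holds both for $f$ and for
the total violation $p$ of the bounds. So the descent can be run directly
on $f+Mp$, with $M$ large, from an infeasible point.
\item The Graver basis gives an explicit cube to which the search can be
confined. This settles finiteness and the size of all numbers together.
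\end{enumerate}
The only outside result used is that, in polynomial time, one can find an
integer solution of $Ax=b$ or determine that there is none
\cite{KB}, \cite[Chapter 5]{Sch}.

Several components are borrowed, and are proved again here. The greedy
rule and its analysis by averaging come from \cite{HOW}. The inequality
for separable convex functions goes back to \cite{MSW}. The inequality for
quadratics and the sign test for finiteness are from \cite{LORW}. The
function $p$ is the first-phase objective of \cite{EHKKLO}, and $f+Mp$ is
the classical exact penalty \cite{Zan}. For linear objectives and a
different rule, the number of steps was bounded by $|\G(A)|$ by De Loera,
Hemmecke and Lee \cite{DHL}. The first observation has a price: our bound
on the number of steps has a factor $|\G(A)|$ where that of \cite{LORW}
has $2n-2$. This does not affect the theorem, and it concerns the
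analysis only, since the greedy rule is the same.

In Section~4 we turn to higher degree. Theorem 1.4 of \cite{LORW} treats
forms in a cone $\K_d(A)$, defined by conditions on subtensors of all
dimensions $2,\dots,d$. We show that dimension $2$ is enough.

\begin{theorem}\label{Polynomial}
Fix $d$. Given $\G(A)$, problem \eqref{IP} can be solved in polynomial
time for every integer polynomial $f$ of degree at most $d$ whose Hessian
lies in $\Q^*(A)$ at each point of
$P:=\{x\in\R^n: Ax=b,\ l\le x\le u\}$. For the bounds $x\ge0$, this
includes all integer forms in $\K_d(A)$.
\end{theorem}

\section{The Graver basis and the dual quadratic cone}

We first fix notation. Put $\Lat(A):=\{v\in\Z^n:Av=0\}$ and
$X:=\{x\in\Z^n:Ax=b\}$. A \emph{box} is a product of $n$ closed, possibly
unbounded, intervals. Write $g\sqsubseteq v$ if $g_i$ lies between $0$
and $v_i$, inclusive, for every $i$. This is a partial order. Call $g$
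and $h$ \emph{sign-compatible} if $g_ih_i\ge0$ for every $i$.

\begin{definition}
The \emph{Graver basis} $\G=\G(A)$ consists of the $\sqsubseteq$-minimal
elements of $\Lat(A)\setminus\{0\}$. We denote its cardinality by $N$.
\end{definition}

\begin{definition}[\cite{LORW}]
The \emph{dual quadratic Graver cone} $\Q^*(A)$ consists of the symmetric
real $n\times n$ matrices $V$ such that $g\tp Vh\ge0$ for all distinct
sign-compatible $g,h\in\G$.
\end{definition}

We need just one fact about Graver bases, the most basic one \cite{Gra}.

\begin{lemma}\label{Expansion}
For all $x,y\in X$ there is an \emph{expansion}
$y-x=\sum_{g\in\G}\mu_g g$ in which every $\mu_g$ is a nonnegative
integer, and $g\sqsubseteq y-x$ whenever $\mu_g>0$.
\end{lemma}

\begin{proof}
Put $v:=y-x$ and induct on $\|v\|_1$, the case $v=0$ being trivial. If
$v\ne0$, take a nonzero $g\in\Lat(A)$ with $g\sqsubseteq v$ and
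$\|g\|_1$ least. Then $g\in\G$. Since $v-g\sqsubseteq v$ and
$\|v-g\|_1<\|v\|_1$, adding $g$ to an expansion of $v-g$ gives one of $v$.
\end{proof}

No cancellation occurs in any coordinate of an expansion. Hence
\begin{equation}\label{Between}
\text{a box containing $x$ and $y$ contains }
x+\sum_g t_g\mu_g g\ \text{ for all } t\in[0,1]^{\G}.
\end{equation}

\section{Quadratic minimization by a single descent}

Let $Y$ be the intersection of $X$ with a box. Call a function $F$
\emph{superadditive} on $Y$ if, for all $x,y\in Y$ and every expansion of
$y-x$,
\begin{equation}\label{Super}
F(y)-F(x)\ \ge\ \sum_{g\in\G}\bigl(F(x+\mu_g g)-F(x)\bigr).
\end{equation}
The points $x+\mu_g g$ lie in $Y$ by \eqref{Between}. For finite $Y$,
\emph{greedy descent} repeatedly moves from the current point $x$ to a
point of least $F$-value among all $x+\mu g\in Y$ with $g\in\G$ and
$\mu\in\Z_+$. It stops when none of these is better than $x$.

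\begin{lemma}\label{Descent}
Let $Y$ be finite and $F:Y\to\Z$ superadditive. Greedy descent from
$z\in Y$ stops at a minimizer of $F$ after at most
$N\lceil\log_2(1+F(z)-\min_YF)\rceil$ moves.
\end{lemma}

\begin{proof}
Let $y$ be a minimizer, and suppose that the gap $\delta:=F(x)-F(y)$ at
the current point is positive. One of the $N$ terms on the right of
\eqref{Super} is at most $-\delta/N$. So a move is made, and the new gap
is at most $(1-1/N)\delta$. Thus $N$ moves at least halve the gap, and a
gap smaller than $1$ is zero.
\end{proof}

We may assume that no $l_i$ is $+\infty$ and no $u_i$ is $-\infty$, as
otherwise $S$ is empty. Measure the violation of the bounds by
\[
p(x)\ :=\ \sum_{i=1}^n\bigl(\max\{0,\,l_i-x_i\}+\max\{0,\,x_i-u_i\}\bigr).
\]
This is zero on $S$ and a positive integer on $X\setminus S$.

\begin{lemma}\label{Both}
If $f(x)=x\tp Vx+w\tp x+a$ with $V\in\Q^*(A)$, and $M\ge0$, then $f+Mp$
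is superadditive on $X$.
\end{lemma}

\begin{proof}
For $f$, the left side of \eqref{Super} minus the right side equals
$\sum_{g\ne h}\mu_g\mu_h\,g\tp Vh$. This is nonnegative, since $g$ and
$h$ are sign-compatible when $\mu_g\mu_h>0$.

The function $Mp$ is a sum of convex functions of one coordinate each,
so it remains to check \eqref{Super} for one such function $\phi(x_i)$.
If $y_i=x_i$, all terms vanish. Otherwise the numbers
$\lambda_g:=\mu_gg_i/(y_i-x_i)$ are nonnegative and add up to $1$.
Convexity gives
$\phi(x_i+\mu_gg_i)-\phi(x_i)\le\lambda_g(\phi(y_i)-\phi(x_i))$, and we
sum over $g$.
\end{proof}

Next we choose the box. Given $z\in X$, let $R$ be the largest of $0$ and
the finite numbers among $|l_i-z_i|$, $|u_i-z_i|$, and put
\begin{equation}\label{CubeDef}
K:=R\sum_{g\in\G}\|g\|_\infty,\qquad
Y:=\{x\in X\ :\ \|x-z\|_\infty\le K\}.
\end{equation}
Call $g\in\G$ \emph{free} if $u_i=\infty$ whenever $g_i>0$, and
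$l_i=-\infty$ whenever $g_i<0$.

\begin{lemma}\label{Cube}
If $S$ is nonempty, then it meets $Y$. If no element of $\G$ is free,
then $S\subseteq Y$.
\end{lemma}

\begin{proof}
Suppose $y\in S\setminus Y$, and expand $y-z$. By the choice of $K$, some
$g$ has $\mu_g\ge R+1$. If $g_i>0$, then
\[
y_i\ >\ y_i-g_i\ \ge\ z_i+(\mu_g-1)g_i\ \ge\ z_i+R,
\]
so $u_i=\infty$ and $y_i-g_i\ge l_i$. The case $g_i<0$ is symmetric.
Thus $g$ is free, which proves the second claim. Moreover, $y-g$ lies in
$S$ and is closer to $z$ than $y$ is in the $1$-norm. So a point of $S$
closest to $z$ lies in $Y$.
\end{proof}

The main theorem now follows.

\medskip\noindent{\bf Theorem \ref{Quadratic}.}
{\it Given $\G(A)$, problem \eqref{IP} can be solved in polynomial time
for every $f(x)=x\tp Vx+w\tp x+a$ with $V,w,a$ integer and
$V\in\Q^*(A)$.}

\begin{proof}
Find $z\in X$; if there is none, $S$ is empty. Define $K$ and $Y$ by
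\eqref{CubeDef}. On $Y$ we have $|f|\le B$, where
\[
B:=(1+\|z\|_\infty+K)^2\Bigl(\sum_{i,j}|V_{ij}|+\sum_i|w_i|+|a|\Bigr).
\]
Run greedy descent on $Y$, starting from $z$, for the function
\[
F\ :=\ f+(2B+1)\,p .
\]
By Lemmas \ref{Descent} and \ref{Both}, it ends at a minimizer $x^*$ of
$F$ on $Y$.

We have $F=f\le B$ on $Y\cap S$, and $F>B$ on $Y\setminus S$. So if
$x^*\notin S$, then $S$ misses $Y$ and is empty by Lemma \ref{Cube}. If
$x^*\in S$ and some $g$ is free, then $S$ contains $x^*+\Z_+g$ and is
infinite. If $x^*\in S$ and no $g$ is free, then $S\subseteq Y$ by
Lemma \ref{Cube}, and $x^*$ minimizes $f$ on $S$.

As for the running time, $z,R,K,B$ have polynomial binary length, and
$p\le2n(R+K)$ on $Y$. So the points of $Y$ and their $F$-values have
polynomial length, and by Lemma \ref{Descent} there are polynomially
many moves. A move requires, for each $g\in\G$, minimizing $F(x+\mu g)$
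over an interval of integers $\mu$. The at most $2n$ rational values of
$\mu$ at which a changing coordinate meets a finite bound $l_i$ or $u_i$
cut this interval into pieces on which $F(x+\mu g)$ is a polynomial of
degree at most $2$ in $\mu$. On each piece, the minimum is attained at
the first integer, the last integer, or an integer nearest to the vertex
of the parabola. So a move takes polynomial time.
\end{proof}

The separable case \cite[Theorem 1.3]{LORW} is included. Its hypothesis
$v\in\D^*(A)$ means that $\sum_iv_ig_ih_i\ge0$ for all distinct
sign-compatible $g,h\in\G$. This says that the diagonal matrix with
diagonal $v$ lies in $\Q^*(A)$, and it holds whenever $v\ge0$.

\section{Polynomials of higher degree}

This section is not needed for Theorem \ref{Quadratic}. To apply
Lemma \ref{Descent} in higher degree we need superadditivity and a way to
minimize along a line. The first comes from the familiar
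mixed-derivative test for supermodularity \cite{Top}.

\begin{lemma}\label{Hessian}
A polynomial $f$ with $\nabla^2f(x)\in\Q^*(A)$ for all $x\in P$ is
superadditive on $S$.
\end{lemma}

\begin{proof}
Take $x,y\in S$ and an expansion of $y-x$. For $t\in[0,1]^{\G}$, the
point $x(t):=x+\sum_gt_g\mu_gg$ lies in $P$ by \eqref{Between}. Put
$\psi(t):=f(x(t))$. For $g\ne h$,
\[
\partial_g\partial_h\psi(t)\ =\ \mu_g\mu_h\,g\tp\nabla^2f(x(t))\,h\ \ge\ 0 .
\]
Hence $\partial_g\psi(\tau{\bf1})\ge\partial_g\psi(\tau{\bf1}_g)$ for
$0\le\tau\le1$, where ${\bf1}$ is the all-ones vector and ${\bf1}_g$ is
the unit vector indexed by $g$. Summing over $g$ and integrating over
$\tau$ gives $\psi({\bf1})-\psi(0)\ge\sum_g(\psi({\bf1}_g)-\psi(0))$,
which is \eqref{Super}.
\end{proof}

For the second we use a discrete form of the standard method of locating
the roots of a polynomial from those of its derivative.

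\begin{lemma}\label{Line}
Fix $d$. Given $s\in\Z_+$ and a univariate integer polynomial $q$ of
degree at most $d$, one can minimize $q$ over $\{0,\dots,s\}$ in
polynomial time.
\end{lemma}

\begin{proof}
It suffices to partition $\{0,\dots,s\}$ into at most $2^d$ integer
intervals on which $q$ is monotone, and to compare the values at their
ends. This is trivial for $d=0$. For $d>0$, recursively find such a
partition, with at most $2^{d-1}$ parts, for $r(\mu):=q(\mu+1)-q(\mu)$.
Binary search splits each part into at most two intervals, one with
$r\ge0$ and one with $r<0$. On each of these $q$ is monotone.
\end{proof}

Now recall the cone $\K_d(A)$ of \cite{LORW}. A tensor
$T=(T_{i_1,\dots,i_d})$ defines the form
$f(x)=\langle T,x\otimes\cdots\otimes x\rangle$. It belongs to $\K_d(A)$
if, for $2\le k\le d$, every subtensor $U$ obtained by fixing $d-k$ of
its indices satisfies $\langle U,g^1\otimes\cdots\otimes g^k\rangle\ge0$
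whenever $g^1,\dots,g^k\in\G$ are pairwise sign-compatible and not all
equal. We use this only for $k=2$.

\begin{lemma}\label{Forms}
If $T\in\K_d(A)$, then its form satisfies $\nabla^2f(x)\in\Q^*(A)$ for
all $x\ge0$.
\end{lemma}

\begin{proof}
Let $g,h\in\G$ be distinct and sign-compatible. By the product rule,
$g\tp\nabla^2f(x)h$ is the sum of the $d(d-1)$ numbers
$\langle T,v^1\otimes\cdots\otimes v^d\rangle$ obtained by putting $g$ in
one position, $h$ in another, and $x$ in the rest. Each is a combination
of numbers $g\tp Uh$ or $h\tp Ug$, with $U$ a two-dimensional subtensor
of $T$, whose coefficients are products of entries of $x$. So each is
nonnegative.
\end{proof}

\medskip\noindent{\bf Theorem \ref{Polynomial}.}
{\it Fix $d$. Given $\G(A)$, problem \eqref{IP} can be solved in
polynomial time for every integer polynomial $f$ of degree at most $d$
whose Hessian lies in $\Q^*(A)$ at each point of $P$. For the bounds
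$x\ge0$, this includes all integer forms in $\K_d(A)$.}

\begin{proof}
Run the algorithm of Section~3 with the zero objective. If $S$ is empty
or infinite, it says so. Otherwise it returns a point $z\in S$, and no
element of $\G$ is free. By Lemma \ref{Cube} with this $z$, the points of
$S$, and hence their $f$-values, have polynomial length. By Lemmas
\ref{Descent} and \ref{Hessian}, greedy descent on $S$ from $z$ minimizes
$f$ in polynomially many moves. Each move takes polynomial time by
Lemma \ref{Line}. The last assertion is Lemma \ref{Forms}.
\end{proof}

We close by checking that the Hessian condition admits forms outside
$\K_d(A)$.

\begin{example}
Let $A:=(1\ 1\ 1)$ and $f(x):=x_1^3+x_2^3+x_3^3$. For $x\ge0$ the Hessian
is diagonal and nonnegative, so it lies in $\Q^*(A)$. The vectors
$g:=(-1,1,0)$ and $h:=(-1,0,1)$ are sign-compatible elements of $\G$. For
any tensor $T$ defining $f$, the number
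\[
\langle T,\ h\otimes g\otimes g+g\otimes h\otimes g+g\otimes g\otimes h\rangle
\]
is the coefficient of $t$ in $f(g+th)$, which is $-3$. So
$T\notin\K_3(A)$.
\end{example}

\end{document}
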